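# A SQUARE-ROOT LAW FOR TWO-SERVER MEDIAN AGGREGATION WITH LOST SECRET SHARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two non-colluding servers can compute the bucketed median of $n$ secret-shared client updates by exchanging $O(\log n)$ bits per bucket, provided that every share arrives. We determine the cost when some shares are lost. We assume that each client sends one statistically private message to each server, and that losses are independent of the servers' shared coins. For fixed dimension, number of buckets and error probability, $\Theta(\sqrt n)$ bits between the servers are necessary and sufficient to retain the robustness guarantee of the median. Identifying the affected clients, in contrast, can take $\Omega(n)$ bits.

The lower bound holds for every secret sharing scheme, share size and number of server rounds. It follows from a new bound on the Fisher information of interactive protocols for sources with erasures. For semi-honest servers, we also realize the exact histogram functionality in which the adversary supplies the inputs of faulty clients. Up to a fixed polynomial in the security parameter, this takes $n^{2/3}$ bits using oblivious transfer, and $\sqrt n$ bits if the servers use fully homomorphic encryption.

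## 1 INTRODUCTION

Robust aggregation and secure aggregation are hard to combine, because robust rules are nonlinear and nonlinear operations on secret-shared data require interaction. The paper *Scalable Robust Federated Learning with Provable Security Guarantees* (henceforth SRFL) handles the coordinate-wise median by having clients secret-share bucket indicators between two servers. The servers add their shares locally and then perform one secure comparison per bucket. Their traffic depends on the number $n$ of clients only through the length of a counter.

That protocol tolerates clients who report wrong values, but it assumes that both shares of every report are delivered. A client that fails between its two uploads leaves an unmatched share, which makes the reconstructed histogram uniformly random. The usual repair is to agree on the set of complete reports first, and this can cost $\Omega(n)$ bits.

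A median need not know which inputs are bad, so one may hope that a better encoding makes the repair unnecessary. We show that with statistically private shares, most of its cost can be avoided, but a polynomial cost always remains. The following statements are for fixed dimension and number of buckets, and for losses independent of the servers' coins.

- **A lower bound for all encodings.** Suppose each client sends one statistically private message to each server. Then a robust median requires $\Omega(\sqrt n)$ bits between the servers. This holds with two buckets, no malicious parties, and at most $\sqrt n$ lost messages (Theorem 6.1).
- **A matching protocol.** With the client algorithm of SRFL unchanged, $O(\sqrt n)$ bits suffice for constant error probability and any number of losses. If a small rank error $\epsilon n$ is allowed, the complexity is $\Theta(\min\{\sqrt n,1/\epsilon\})$, up to an additive $O(\log n)$ (Theorem 6.3).
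- **Exact security at sublinear cost.** Semi-honest servers can securely output an exact histogram in which faulty inputs are replaced independently of the honest ones. Up to security parameter factors, this costs $n^{2/3}$ bits with oblivious transfer (OT) and $\sqrt n$ bits with fully homomorphic encryption (FHE) at the servers. The same bounds cover malicious clients whenever invalid reports produce unequal tags at the two servers (Theorem 6.4).

## 2 Related Work

The two-server histogram architecture goes back to Prio (Corrigan-Gibbs & Boneh, 2017), whose servers communicate once for each client. Whisper (Rathee et al., 2024) verifies a whole batch of reports with one short message. When a batch fails it locates the offending reports, so its traffic grows with their number. TAPAS (Karthikeyan & Polychroniadou, 2026) makes server traffic independent of the dimension, while it still scales with $n$. We know of no earlier polynomial lower bound for lost shares that applies to arbitrary encodings.

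Statistical privacy is a necessary hypothesis for such a bound. If clients use threshold additively homomorphic encryption, as in electronic voting (Cramer et al., 1997), one server can collect and add all the reports.

The closest technical work is by Hadar et al. (2019). They bound the Fisher information of interactive protocols for binary symmetric and Gaussian pairs, and recover the Gap-Hamming lower bound of Chakrabarti & Regev (2012). Their proof compares the source with a product distribution, and handles nonzero correlation by a reduction specific to those two families. We need arbitrary alphabets and almost perfectly correlated pairs.

Our proof shares with theirs, and with Liu et al. (2017), the use of distributions tilted by a product function. The way we condition on coordinates comes from direct-sum arguments (Barak et al., 2010). The erasure symbol plays a role similar to the anchor of Bavarian et al. (2017).

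Feigenbaum et al. (2006) observed that an approximation can leak more than the exact answer. Indyk & Woodruff (2006) addressed this using hidden samples. Our FHE protocol follows their approach, with a sampling error whose distribution does not depend on the inputs at all. Our OT protocol uses the wrap-around correction familiar from share conversion (e.g., Rathee et al., 2020), but computes the total correction by one intersection of sparse sets.

## 3 Preliminaries

**Bucketed aggregation.** There are two servers $S_0,S_1$ and a known list of clients $c_1,\dots,c_n$. After bucketizing its update, $c_i$ holds $\boldsymbol x_i\in[b]^d$, where $d$ is the dimension and $b\ge2$ is the number of buckets. Its indicator array is $\boldsymbol e_i(k,y)=\mathbf 1\{\boldsymbol x_i(k)=y\}$. We write $\langle\boldsymbol e_i\rangle_0,\langle\boldsymbol e_i\rangle_1$ for uniform additive shares over $\mathbb Z_{2^\ell}$, with $\ell=\lceil\log_2(8n^2)\rceil$.

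**Communication.** The cost of a protocol is the worst-case number of bits exchanged between the servers. The servers share a random string. An ideal bit OT counts as two bits, so sending the sender's inputs in the clear removes OTs at no extra cost. In the semi-honest model, a Boolean circuit can be evaluated securely at cost linear in its size (Goldreich et al., 1987).

**Information.** Mutual information is measured in nats. For a deterministic protocol with inputs $U,V$ and transcript $\Pi$, let
$$\mathrm{IC}=I(U;\Pi\mid V)+I(V;\Pi\mid U).$$
We use two standard facts. A protocol of cost $C$ has $\mathrm{IC}\le C\ln2$ (Braverman & Rao, 2011). Each transcript is a rectangle, meaning that $\mathbf 1\{\Pi=\pi\}=r_\pi(U)s_\pi(V)$ for indicator functions $r_\pi,s_\pi$.

## 4 Problem Description

### 4.1 Security Threat Model

Client $c_i$ applies a randomized encoder to its input, using its own independent coins. It obtains a finite-valued pair $(U_i,V_i)$, sends $U_i$ to $S_0$ and $V_i$ to $S_1$, and takes no further part. The encoder is **$\gamma$-private** if changing the input changes the law of each single message by at most $\gamma$ in total variation. Additive sharing is $0$-private.

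A client is **faulty** if at least one of its messages is lost. Each server knows which messages it is missing. We write $E$ for the set of faulty clients, $f=|E|$, and $H=[n]\setminus E$. The pattern of losses is arbitrary, but it is fixed independently of all coins. For privacy, the adversary statically corrupts at most one server and any set of clients, and is semi-honest unless stated otherwise.

**Definition 1 (Robustness).** An output $\boldsymbol m\in[b]^d$ is *$\epsilon$-correct* if, for every $k\in[d]$ and every interval $I\subseteq[b]$,
$$|\{i\in H:\boldsymbol x_i(k)\in I\}|>(1/2+\epsilon)n\quad\Longrightarrow\quad \boldsymbol m(k)\in I .$$
A protocol is *$(\epsilon,t,\eta)$-robust* if, for all inputs and all loss patterns with $f\le t$, the output of $S_0$ is $\epsilon$-correct with probability at least $1-\eta$.

For $\epsilon=0$, this is the property of the median on which the robustness analysis of SRFL rests (its Lemma E.1). It holds for the median of the $n$ inputs after any replacement of the faulty ones.

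### 4.2 Baseline solution

The servers can exchange their lists of missing messages, discard the clients on either list, and run SRFL.

**Complexity.** If $f$ messages to $S_1$ are lost, telling $S_0$ which ones takes $\log_2\binom nf$ bits in the worst case. This is $\Omega(n)$ at any constant failure rate.

## 5 Median computation without identifying the faults

**Summary of the key idea.** With $f$ faults, Definition 1 tolerates an error of order $f$ in each cumulative count. When $f\ge\sqrt n$, a random sample of about $n^2/f^2$ clients gives this accuracy. A random group of about $n/f$ clients is fault-free with constant probability, and one bit from each server certifies this. The sample therefore costs about $n/f$ bits. When $f\le\sqrt n$, the servers first confine the faults to a set of about $f^2$ clients and sample only there.

---

**Algorithm 1** Bucketed median with lost shares

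Parameters: $\epsilon\in[0,1/2]$, $\eta\in(0,1)$, and $L=\lceil6\ln(4db/\eta)\rceil$.

Each client $c_i$ sends $\langle\boldsymbol e_i\rangle_j$ to $S_j$ for $j\in\{0,1\}$. The servers then proceed as follows.

1. Exchange the numbers of missing messages, and let $F$ be the larger. Set $\Lambda=F/2+\epsilon n$. If $F=0$, give every client weight $\omega_i=1$ and go to step 4.
2. Choose a set $R$ and a sampling factor $g$.
   - If $\Lambda^2\ge2Ln$, set $R=[n]$ and $g=\lfloor\Lambda^2/(Ln)\rfloor$.
   - Otherwise set $g=2$ and cut $[n]$ into consecutive blocks of length $s=\max\{1,\lfloor F/(8L)\rfloor\}$, the last possibly shorter. Each server announces the blocks in which it misses a message. Let $R$ be their union, and set $\omega_i=1$ outside $R$.
3. Set $r=\max\{\lceil8F/g\rceil,L\}$. Using the shared string, assign the clients in $R$ independently and uniformly to $gr$ groups. For each of the first $2r$ groups, each server announces whether it misses a message there. Select the first $r$ fault-free groups, aborting if there are fewer. Set $\omega_i=g$ in the selected groups and $\omega_i=0$ in the rest of $R$.
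4. Locally compute shares of $\widetilde N(k,y)=\sum_i\omega_i\mathbf 1\{\boldsymbol x_i(k)\le y\}$. Using secure comparisons, output as $\boldsymbol m(k)$ the least $y<b$ with $\widetilde N(k,y)\ge(n-F)/2$, or $b$ if there is none.

---

Faulty clients have weight zero, so step 4 is well defined. As in SRFL, at most $db$ secure comparisons are needed.

## 6 Theoretical guarantees

### 6.1 Robustness and Communication

Our main result places no restriction on share sizes, on the number of server rounds, or on the servers' computation.

**Theorem 6.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge10^4$, $1\le t\le n$ and $0\le\epsilon\le1/50$. Consider a protocol of cost $C$ whose encoders are $\gamma$-private, with $\gamma\le1/(100n)$.*

*(a) If the protocol is $(\epsilon,t,1/3)$-robust, then*
$$C\ge c\,\frac{n\min\{t,\lambda\}}{\lambda^2},\qquad\text{where }\lambda=\sqrt n+\epsilon n .$$

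*(b) Let $d=1$ and $b=2$. Suppose that, whenever $f\le t$ and there is no tie, the protocol outputs the majority input of $H$ with probability at least $2/3$. Then $C\ge ct$.*

*Both bounds hold even if only messages to $S_1$ are lost and the servers share arbitrary correlated randomness, independent of the clients.*

Part (b) explains why replacing faulty inputs is cheaper than discarding them exactly. Both parts follow from the next inequality.

**Theorem 6.2 (Fisher information under erasures).** *Let $(U_i,V_i,\sigma_i)$, $i\in[n]$, be independent finite-valued triples with*
$$|\sigma_i|\le1,\qquad \mathbb E[\sigma_i\mid U_i]=\mathbb E[\sigma_i\mid V_i]=0 .$$
*Suppose some symbol $\bot$ satisfies $\Pr[V_i=\bot\mid U_i]\ge\delta>0$ almost surely, for every $i$. Then every deterministic two-party protocol on $U=(U_i)_i$ and $V=(V_i)_i$ satisfies*
$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_i\sigma_i\,\Big|\,U,\Pi\Big]\Big)^2\Big]\le\frac{36}{\delta}\,\mathrm{IC}.$$

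When $\sigma_i$ is the score of a parameter that affects neither marginal, the left side is the Fisher information in the first party's view. The bound does not depend on the alphabets. Without erasures no such bound exists, since additive shares reveal an exact sum in $O(\log n)$ bits.

**Theorem 6.3 (Upper bound).** *Algorithm 1 runs in polynomial time, is $(\epsilon,n,\eta)$-robust, and has cost*
$$O\big(\min\{\sqrt{Ln},\,L/\epsilon\}+L+db\log n\big).$$
*The adversary's view can be simulated from its own inputs, the loss pattern, the shared string and the output.*

Fix $d$, $b$ and $\eta=1/3$, and let $\epsilon\le1/50$. With no bound on the number of losses, Theorems 6.1 and 6.3 show that the optimal cost is $\Theta(\min\{\sqrt n,1/\epsilon\})$, up to an additive $O(\log n)$. For $\epsilon=0$ it is $\Theta(\sqrt n)$. It also follows that the factor $1/\delta$ in Theorem 6.2 cannot be replaced by $o(1/\delta)$. The proofs are in Appendices A, B and C.

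### 6.2 Overview of Security Analysis

When there are faults, Algorithm 1 outputs a median with publicly known weights. This can reveal something that the median of all inputs does not. We therefore also consider the functionality $\mathcal F_{\rm Hist}$. It receives the inputs of $H$ from the clients, and valid inputs for $E$ from the simulator. It then outputs the exact coordinate-wise histograms of all $n$ inputs or, if preferred, only their medians.

We realize $\mathcal F_{\rm Hist}$ in a more general **tagged model**. Each server holds, for each client, a record consisting of an additive share and an $O(\kappa)$-bit tag, where $\kappa$ is the security parameter. We assume the following.

1. A client is faulty exactly when its two tags differ. If they agree, its shares sum to a valid indicator array.
2. An honest client's two records have equal tags. Each record alone has an efficiently samplable law independent of the input. A lost record is replaced by the zero share and a tag reserved for that server.
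3. Malicious clients choose any records satisfying condition 1, before the shared string is drawn.

Lost additive shares are the special case in which every delivered tag is zero. For malicious clients, condition 1 is the interface that Whisper's silently verifiable proofs are designed to provide. We take it as a hypothesis.

**Theorem 6.4 (Exact security).** *Let $\kappa\ge\log_2(ndb)$. In the tagged model, with semi-honest non-colluding servers and any number of faulty clients, $\mathcal F_{\rm Hist}$ can be realized in polynomial time:*

*(a) using ideal OT, with statistical error $2^{-\Omega(\kappa)}$, at cost $\big((db^2n)^{2/3}+db\big)\operatorname{poly}(\kappa)$;*

*(b) using also compact FHE between the servers, with computational security, at cost $\big((db^3n)^{1/2}+db\big)\operatorname{poly}(\kappa)$.*

*The polynomials do not depend on $n$, $d$ or $b$.*

In both protocols the faults add noise to the counts. We make this noise independent of the honest inputs, and small enough that the simulator can present it as the votes of the faulty clients. The proof is in Appendix D.

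Realizing $\mathcal F_{\rm Hist}$ implies robustness with $\epsilon=0$. For statistically private encoders and fixed $d,b$, part (b) is therefore optimal up to $\operatorname{poly}(\kappa)$.

## 7 Conclusion

For one-message clients with statistically private shares, and fixed $d$ and $b$, message loss raises the server traffic of a robust median from $O(\log n)$ to $\Theta(\sqrt n)$. The savings over the baseline matter when $n$ is large compared with $db$. With a few silos and a large model, the baseline is already cheap. We have not determined the cost of $\mathcal F_{\rm Hist}$ with statistical security from OT alone, whose exponent lies between $1/2$ and $2/3$.

# A Proof of the Fisher Information Bound

We first record an elementary inequality. If $|\sigma|\le1$, $\mathbb E\sigma=0$ and $h\ge0$, then
$$|\mathbb E[\sigma h^2]|=|\mathbb E[\sigma(h-\mathbb Eh)(h+\mathbb Eh)]|\le2\sqrt{\operatorname{Var}(h)\,\mathbb E h^2}.\tag{1}$$

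### A.1 One coordinate

Let $\nu$ be a finitely supported law of a pair $(u,v)$, with $\nu(\bot\mid u)\ge\delta$ for all $u$ in the support. Let $|\sigma(u,v)|\le1$ and $\mathbb E_\nu[\sigma\mid u]=\mathbb E_\nu[\sigma\mid v]=0$. Let
$$Q(u,v)=\nu(u,v)\,\alpha(u)^2\beta(v)^2,\qquad\alpha,\beta\ge0,$$
be a probability distribution. Define
$$K_V=\mathbb E_{u\sim Q}\,\mathrm{KL}\big(Q(\cdot\mid u)\,\|\,\nu(\cdot\mid u)\big),\qquad K_U=\mathbb E_{v\sim Q}\,\mathrm{KL}\big(Q(\cdot\mid v)\,\|\,\nu(\cdot\mid v)\big).$$

**Lemma A.1.** *Let $\bar\sigma(u)=\mathbb E_Q[\sigma\mid u]$. Every function of the form $w(u,v)=\phi(v)-\psi(u)$ satisfies*
$$\mathbb E_Q[\bar\sigma^2-2\sigma w-w^2]\le\frac{36}{\delta}(K_U+K_V).$$

*Proof.* Unsubscripted expectations, variances and $L^2$ norms refer to $\nu$. Set
$$c_V=\mathbb E[\alpha^2\operatorname{Var}(\beta\mid u)],\qquad c_U=\mathbb E[\beta^2\operatorname{Var}(\alpha\mid v)],\qquad D=\|\alpha\beta w\|^2=\mathbb E_Qw^2 .$$

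*Step 1: comparison with information.* For $u$ with $Q(u)>0$, Jensen's inequality and $-\ln z\ge1-z$ give
$$\mathrm{KL}\big(Q(\cdot\mid u)\,\|\,\nu(\cdot\mid u)\big)\ge-\ln\frac{\mathbb E[\beta\mid u]^2}{\mathbb E[\beta^2\mid u]}\ge\frac{\operatorname{Var}(\beta\mid u)}{\mathbb E[\beta^2\mid u]} .$$
Since $Q(u)=\nu(u)\alpha(u)^2\,\mathbb E[\beta^2\mid u]$, we obtain $c_V\le K_V$. Symmetrically, $c_U\le K_U$. Moreover, $\bar\sigma=\mathbb E[\sigma\beta^2\mid u]/\mathbb E[\beta^2\mid u]$, so (1) gives
$$\mathbb E_Q\bar\sigma^2\le4c_V.\tag{2}$$

*Step 2: using the erasure.* Subtracting a common constant from $\phi$ and $\psi$, assume that $\phi(\bot)=0$. Let $\beta_0=\beta(\bot)$ and $\tilde\beta=\min\{\beta,\beta_0\}$.

The function $\beta-\beta_0$ vanishes at $\bot$. Cauchy–Schwarz therefore gives $\mathbb E[\beta-\beta_0\mid u]^2\le(1-\delta)\,\mathbb E[(\beta-\beta_0)^2\mid u]$. Hence
$$\|\alpha(\beta-\beta_0)\|\le\sqrt{c_V/\delta}.\tag{3}$$
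Keeping only the terms of $D$ with $v=\bot$ gives
$$\beta_0\|\alpha\psi\|\le\sqrt{D/\delta}.\tag{4}$$
Since $\phi=w+\psi$, it follows that
$$\|\alpha\tilde\beta\phi\|\le\|\alpha\beta w\|+\beta_0\|\alpha\psi\|\le2\sqrt{D/\delta}.\tag{5}$$

*Step 3: the cross term.* Write
$$\mathbb E_Q[\sigma w]=\underbrace{\mathbb E[\alpha^2(\beta^2-\tilde\beta^2)\sigma w]}_{a_1}+\underbrace{\mathbb E[\alpha^2\tilde\beta^2\sigma\phi]}_{a_2}-\underbrace{\mathbb E[\alpha^2\tilde\beta^2\sigma\psi]}_{a_3}.$$

For $a_1$, use $0\le\beta^2-\tilde\beta^2\le2\beta|\beta-\beta_0|$, Cauchy–Schwarz and (3):
$$|a_1|\le2\sqrt{Dc_V/\delta}.$$

For $a_2$, condition on $v$ and apply (1) to $\alpha$. Then use Cauchy–Schwarz, $\tilde\beta\le\beta$ and (5):
$$|a_2|\le2\,\mathbb E\Big[\tilde\beta^2|\phi|\sqrt{\mathbb E[\alpha^2\mid v]\operatorname{Var}(\alpha\mid v)}\Big]\le2\|\alpha\tilde\beta\phi\|\sqrt{c_U}\le4\sqrt{Dc_U/\delta}.$$

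For $a_3$, condition on $u$ and apply (1) to $\tilde\beta$. Truncation does not increase variance and $\tilde\beta\le\beta_0$, so (4) gives
$$|a_3|\le2\beta_0\,\mathbb E\big[\alpha^2|\psi|\sqrt{\operatorname{Var}(\beta\mid u)}\big]\le2\beta_0\|\alpha\psi\|\sqrt{c_V}\le2\sqrt{Dc_V/\delta}.$$

Combining the three bounds,
$$2|\mathbb E_Q[\sigma w]|-D\le8(\sqrt{c_U}+\sqrt{c_V})\sqrt{D/\delta}-D\le\frac{16}{\delta}(\sqrt{c_U}+\sqrt{c_V})^2\le\frac{32}\delta(c_U+c_V).$$
Adding (2) and using Step 1 proves the lemma. $\square$

### A.2 Proof of Theorem 6.2

Replacing $\sigma_i$ by $\mathbb E[\sigma_i\mid U_i,V_i]$ preserves the hypotheses and the quantity to be bounded. So assume that $\sigma_i$ is a function of $(U_i,V_i)$, and let $\nu_i$ be the law of this pair. Define
$$\mathcal G_i=(U,V_{>i},\Pi),\qquad Z_i=(U_{<i},V_{>i},\Pi),\qquad M_i=\mathbb E\Big[\sum_{j\le i}\sigma_j\,\Big|\,\mathcal G_i\Big].$$
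Then $M_0=0$, and we must bound $\mathbb EM_n^2$. The rectangle property has two consequences.

*(i) Given $\mathcal G_i$, the law of $V_{\le i}$ depends only on $(Z_i,U_i)$.* Indeed, its mass at $v_{\le i}$ is proportional to $s_\Pi(v_{\le i},V_{>i})\prod_{j\le i}\nu_j(v_j\mid U_j)$. The same formula at index $i-1$ shows that $M_{i-1}$ is a function of $(Z_i,V_i)$.

*(ii) Given $Z_i=(u_{<i},v_{>i},\pi)$, the law $Q$ of $(U_i,V_i)$ has the form required in Lemma A.1.* By independence of the coordinates, $Q(u,v)$ is proportional to
$$\nu_i(u,v)\cdot\mathbb E[r_\pi(u_{<i},u,U_{>i})\mid V_{>i}=v_{>i}]\cdot\mathbb E[s_\pi(V_{<i},v,v_{>i})\mid U_{<i}=u_{<i}].$$

Now set
$$\psi=\mathbb E[M_{i-1}\mid\mathcal G_i],\qquad\bar\sigma=\mathbb E[\sigma_i\mid\mathcal G_i],\qquad w=M_{i-1}-\psi .$$
Fix $Z_i$. By (i), $w$ is a function of $V_i$ minus a function of $U_i$, and $\bar\sigma=\mathbb E_Q[\sigma_i\mid U_i]$.

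Since $\mathcal G_{i-1}$ determines $\mathcal G_i$, we have $M_i=\psi+\bar\sigma$. Since it also determines $\sigma_i$,
$$\mathbb E[M_{i-1}\sigma_i]=\sum_{j<i}\mathbb E[\sigma_j\sigma_i]=0 .$$
Thus $\mathbb E[\psi\bar\sigma]=\mathbb E[\psi\sigma_i]=-\mathbb E[w\sigma_i]$. Orthogonality of conditional expectation gives $\mathbb E\psi^2=\mathbb EM_{i-1}^2-\mathbb Ew^2$. Therefore
$$\mathbb EM_i^2-\mathbb EM_{i-1}^2=\mathbb E[\bar\sigma^2-2\sigma_iw-w^2].$$
Apply Lemma A.1 for each value of $Z_i$ and average. This yields
$$\mathbb EM_i^2-\mathbb EM_{i-1}^2\le\frac{36}\delta\big(I(U_i;Z_i\mid V_i)+I(V_i;Z_i\mid U_i)\big).\tag{6}$$

By independence of the coordinates,
$$I(V_i;Z_i\mid U_i)\le I(V_i;U_{\ne i},V_{>i},\Pi\mid U_i)=I(V_i;\Pi\mid U,V_{>i}).$$
In the same way, $I(U_i;Z_i\mid V_i)\le I(U_i;\Pi\mid V,U_{<i})$. By the chain rule, these upper bounds sum over $i$ to $\mathrm{IC}$. Summing (6) proves the theorem. $\square$

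# B Proof of the Lower Bound

We prove Theorem 6.1. It suffices to use two buckets in one coordinate, keeping all other coordinates fixed. Label the two buckets $-1$ and $+1$.

**Removing the privacy error.** For each client, modify the encoding of $+1$ as follows. Pass each message through a maximal coupling that changes its marginal into the corresponding marginal for $-1$. The resulting encoder is $0$-private. For every input vector, the joint law of all messages changes by at most $2\gamma n\le0.02$ in total variation.

**The experiment.** Fix $\delta\in(0,1/100]$ and $|\theta|\le1/2$. Draw independent inputs $\xi_i\in\{\pm1\}$ of mean $\theta$, and apply the modified encoders. Independently replace each $V_i$ by the loss symbol $\bot$ with probability $\delta$. Let $O$ be the indicator that $S_0$ outputs $+1$, and let $p(\theta)=\mathbb E_\theta O$.

Put $\sigma_i=\xi_i/(2(1+\theta\xi_i))$. Then $|\sigma_i|\le1$, $\mathbb E_\theta\sigma_i=0$, and the derivative of the log-likelihood in $\theta$ is $2\sum_i\sigma_i$. By privacy, each of $U_i$ and $V_i$ is individually independent of $\xi_i$. The hypotheses of Theorem 6.2 therefore hold.

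Fix all the servers' coins, including correlated ones. Then $O$ is a function of $(U,\Pi)$. Since $36\ln2<25$,
$$\Big|\frac{\partial}{\partial\theta}\mathbb E_\theta O\Big|=\Big|\mathbb E_\theta\Big[(2O-1)\,\mathbb E_\theta\Big[\sum_i\sigma_i\,\Big|\,U,\Pi\Big]\Big]\Big|\le5\sqrt{C/\delta}.$$
Averaging over the coins gives the same bound on $|p'(\theta)|$. For $0<\theta_0\le1/2$, we conclude that
$$p(\theta_0)-p(-\theta_0)\ge\tfrac14\quad\Longrightarrow\quad C\ge\frac{\delta}{1600\,\theta_0^2}.\tag{7}$$

Let $G=\sum_{i\in H}\xi_i$. It has mean $(1-\delta)\theta n$ and variance at most $n$. By Chebyshev's inequality, it is within $10\sqrt n$ of its mean with probability at least $0.99$.

**Part (a).** Let $\tau=\min\{t,\lambda\}$, $\delta=\tau/(100n)$ and $\theta_0=14\lambda/n$. The hypotheses give $\theta_0\le0.42$. By Markov's inequality, $f\le\tau$ with probability at least $0.99$. At $\theta=\theta_0$, with probability at least $0.98$, we thus have $f\le t$ and
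$$G>13\lambda-10\sqrt n\ge3\lambda\ge f+2\epsilon n .$$
On this event, the number of non-faulty clients with input $+1$ is $(n-f+G)/2>(1/2+\epsilon)n$.

Robustness and the total variation bound give $p(\theta_0)\ge2/3-0.04$. Symmetrically, $p(-\theta_0)\le1/3+0.04$. The difference exceeds $1/4$, so (7) gives $C\ge cn\tau/\lambda^2$.

**Part (b).** Take $\delta=t/(100n)$ and $\theta_0=14/\sqrt n$. At $\theta=\pm\theta_0$, with probability at least $0.98$, we have $f\le t$ and $G$ has the sign of $\theta$. The same argument gives $C\ge ct$. $\square$

# C Analysis of Algorithm 1

We prove Theorem 6.3. Note that $F\le f\le2F$ and $\Lambda\le n$. Let $N(k,y)=|\{i\in H:\boldsymbol x_i(k)\le y\}|$. We first show that, with probability at least $1-\eta$, the algorithm does not abort and
$$|\widetilde N(k,y)-N(k,y)|\le\Lambda\quad\text{for all }k,y.\tag{8}$$
This is immediate when $F=0$, so assume that $F\ge1$.

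**Aborting.** The number of faulty clients in the first $2r$ groups is binomial, with mean $2f/g\le r/2$. An abort requires this number to exceed $r$. By the Chernoff bound, that has probability at most $e^{-r/6}\le\eta/4$.

**Accuracy.** Condition on the groups assigned to the faulty clients, and suppose there is no abort. This determines the selected groups. The weights of the clients in $R\cap H$ remain independent, each equal to $g$ with probability $1/g$ and to $0$ otherwise. Hence $\widetilde N(k,y)-N(k,y)$ is a sum of at most $|R\cap H|$ independent centered variables. Each has magnitude and variance at most $g$.

- If $\Lambda^2\ge2Ln$, Bernstein's inequality bounds the failure probability for one pair $(k,y)$ by
$$2\exp\Big(-\frac{\Lambda^2}{2ng+2g\Lambda/3}\Big)\le2e^{-3L/8}.$$
- If $\Lambda^2<2Ln$ and $s=1$, then $R=E$ and there is no error.
- In the remaining case, $|R|\le2Fs\le F^2/(4L)\le\Lambda^2/L$ and the summands are fair signs. Hoeffding's inequality gives failure probability at most $2e^{-L/2}$.

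A union bound over the $db$ pairs contributes at most $\eta/2$, which proves the claim.

**Robustness.** Assume (8), and let $[y_1,y_2]$ contain more than $(1/2+\epsilon)n$ non-faulty inputs in coordinate $k$. Then
$$\widetilde N(k,y_2)>(1/2+\epsilon)n-\Lambda=(n-F)/2,$$
so $\boldsymbol m(k)\le y_2$. For $y<y_1$,
$$\widetilde N(k,y)<n-f-(1/2+\epsilon)n+\Lambda\le(n-F)/2,$$
so $\boldsymbol m(k)\ge y_1$.

**Complexity.** Steps 1 and 4 cost $O(db\log n)$ bits. There is no overflow because $\widetilde N\le n^2$. Step 3 costs $4r$ bits.

If $\Lambda^2\ge2Ln$, then $g\ge\Lambda^2/(2Ln)$ and $F\le2\Lambda$, so $r=O(Ln/\Lambda+L)$. The stated bound follows from $\Lambda\ge\max\{\epsilon n,\sqrt{2Ln}\}$.

Otherwise $F=O(\sqrt{Ln})$ and $r=O(F+L)$. There are $B\le16Ln/F+1$ blocks. Naming at most $F$ of them costs at most
$$\Big\lceil\log_2\binom{B+F}F\Big\rceil=O\big(F+F\ln(1+B/F)\big)=O(F+\sqrt{FB})=O(\sqrt{Ln})$$
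bits. In this case $\epsilon n<\sqrt{2Ln}$, so $\sqrt{Ln}=O(L/\epsilon)$ as well.

**Security.** The messages of steps 1–3 are functions of the loss pattern and the shared string. One server's shares of honest inputs are uniform. Step 4 is a secure circuit evaluation that reveals only $\boldsymbol m$. These facts give the required simulator. $\square$

# D Formal Security Proof for the Exact Functionality

We prove Theorem 6.4. We use two standard polynomial-time subroutines whose only private inputs are the tags.

- **Estimate.** An $\ell_0$ sketch (Kane et al., 2010), repeated $O(\kappa)$ times, approximates the number of unequal tags within a factor $1\pm1/3$. At cost $\operatorname{poly}(\kappa)$, this gives an integer $F$ with $F\le f\le2F$, except with probability $2^{-\kappa}$.
- **List.** If a commonly known set contains at most $t$ faulty clients, the servers can find them at cost $t\operatorname{poly}(\kappa)$. They exchange $2t$ Reed–Solomon syndrome symbols of their tag vectors and decode the difference.

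We also use the fact that a binomial variable of mean $\mu$ exceeds $2\mu+3\kappa$ with probability at most $e^{-\kappa}$.

### D.1 Simulation

The servers run Estimate and set $\Delta=\lfloor F/(2b)\rfloor$. Let $h(k,y)=\sum_{i\in H}\boldsymbol e_i(k,y)$. For every $k$ and every $y<b$, the protocols below obtain
$$h(k,y)+\zeta(k,y)$$
inside a secure computation. Up to statistical error $2^{-\Omega(\kappa)}$, the integer array $\zeta$ will have two properties.

- All its entries lie in $[-\Delta,\Delta]$.
- Its conditional law, given all records and the shared string, can be sampled from the faulty clients' records, $F$ and the shared string alone.

The secure computation assigns the count $h(k,y)+\zeta(k,y)+\Delta$ to each bucket $y<b$, and the remainder of $n$ to bucket $b$. It outputs these histograms or their medians.

The simulator proceeds as follows.

1. It obtains the corrupted clients' records, and the inputs of those that are non-faulty. For each honest faulty client, it samples the surviving record, if there is one. For each other honest client, it samples the corrupted server's record. It then draws the shared string.
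2. It now knows both tag vectors, so it can generate the transcript of Estimate. It samples $\zeta$.
3. In each coordinate $k$, it gives input $y<b$ to $\zeta(k,y)+\Delta$ faulty clients, and input $b$ to the rest. This is possible because these numbers are nonnegative and total at most $2\Delta(b-1)\le F\le f$.
4. It submits these inputs to $\mathcal F_{\rm Hist}$ and passes the answer to the simulator of the secure computation.

The ideal output is given by the same formula as the real one. The view and the output are therefore jointly distributed as in the real execution, up to the stated errors.

When $F$ is small, the servers instead run List with $t=2F$, assign every faulty client to bucket $b$, and finish by secure computation. The simulator does the same. This **listing branch** costs $(F+db)\operatorname{poly}(\kappa)$.

It remains to construct $\zeta$. Fix one pair $(k,y)$, and write $z_i=\boldsymbol e_i(k,y)$ and $h=\sum_{i\in H}z_i$. Different pairs use independent coins. Whenever $\Delta\ge1$, we have $\Delta\ge F/(4b)$.

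### D.2 The protocol from oblivious transfer

Use the listing branch if $F\le(db^2n)^{2/3}$ or $\Delta^2<8\kappa F$. In the latter case $F=O(b^2\kappa)$, so $F\le n^{2/3}F^{1/3}$ is also within the claimed cost.

Otherwise, let $q\ge2$ be the largest power of two with $2\kappa Fq^2\le\Delta^2$. Then $q$ divides $2^\ell$, and $q=\Omega(\sqrt{F/\kappa}/b)$.

Let $\tau_{i,j}$ be the tag of client $i$ at $S_j$. Independently for each $i$, use the shared string to draw a pairwise independent uniform hash $\rho_i$ from tags to $\mathbb Z_q$. Servers $S_0$ and $S_1$ respectively compute the following integers in $\{0,\dots,q-1\}$:
$$p_i=\big(\rho_i(\tau_{i,0})-\langle z_i\rangle_0\big)\bmod q,\qquad p_i'=\big(\rho_i(\tau_{i,1})+\langle z_i\rangle_1\big)\bmod q .$$
They also form the sets
$$P_0=\{(i,\tau_{i,0}):p_i=q-1\},\qquad P_1=\{(i,\tau_{i,1}):p_i'=0\}.$$

For $i\in H$, we have $p_i'\equiv p_i+z_i\pmod q$ with $z_i\in\{0,1\}$. Hence
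$$z_i=p_i'-p_i+q\,\mathbf 1\{p_i=q-1,\ p_i'=0\}.$$
Faulty clients contribute nothing to $P_0\cap P_1$, since their tags differ. Therefore
$$\sum_ip_i'-\sum_ip_i+q\,|P_0\cap P_1|=h+\zeta,\qquad\zeta=\sum_{i\in E}(p_i'-p_i).\tag{9}$$

Given $F$, the noise $\zeta$ is a function of the faulty records and the shared string. Its $2f$ constituent variables are independent and uniform. Hoeffding's inequality gives
$$\Pr[|\zeta|>\Delta]\le2e^{-\Delta^2/(fq^2)}\le2e^{-\kappa}.$$

Each $|P_j|$ is binomial with mean $n/q$. The servers pad their sets to size $\lceil2n/q+3\kappa\rceil$ with distinct dummy elements. A larger set is silently truncated, which happens with probability at most $e^{-\kappa}$.

The servers then evaluate the left side of (9) securely. The two sums are local inputs. The intersection is counted by a sorting network followed by adjacent equality tests, as in Huang et al. (2012). This costs $(n/q+1)\operatorname{poly}(\kappa)$.

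Over all pairs $(k,y)$, the cost is $(db^2n/\sqrt F+db)\operatorname{poly}(\kappa)$. Since $F>(db^2n)^{2/3}$, this is the bound in (a). The total error is $2^{-\kappa}+O(db\,e^{-\kappa})=2^{-\Omega(\kappa)}$.

### D.3 The protocol from homomorphic encryption

We use the following known consequence of compact FHE (Gentry, 2009; compare Naor & Nissim, 2001). Take a polynomial-time two-party protocol with a fixed speaking order, whose communication and output total $C$ bits. Its output can be computed with semi-honest security at cost $(C+1)\operatorname{poly}(\kappa)$.

To do so, the parties securely generate a key pair with a secret-shared decryption key. They encrypt their inputs locally, run the protocol homomorphically, and securely decrypt only the output. Common coins hidden from both parties are obtained by applying a pseudorandom generator to the XOR of two private seeds. It thus suffices to give a non-private protocol that produces $h+\zeta$ using hidden common coins.

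Use the listing branch if $F\le(db^3n)^{1/2}$ or $\Delta^2<4\kappa n$. In the latter case $F=O(b\sqrt{\kappa n})$, which is within the claimed cost. Otherwise, let $J\ge0$ be the largest integer with $4\kappa n2^J\le\Delta^2$.

**An estimator with input-independent error.** Let $\xi_i\in\{\pm1\}$ for $i\in H$. Draw hidden fair signs $s_{i,j}$ for $i\in[n]$ and $j\in[J]$. Define
$$T_0=[n],\qquad T_j=\{i\in T_{j-1}:s_{i,j}=1\},\qquad W_j=\sum_{i\in T_j\cap H}\xi_i .$$

Let $n_j=\lfloor4n/2^j\rfloor$. The size of $T_{j-1}$ is binomial with mean $2n/2^j\ge8\kappa$, so it exceeds $n_j$ with probability at most $e^{-\kappa}$. We call this an overflow. Let $Y_j$ be the sum of $\max\{0,n_j-|T_{j-1}|\}$ fresh hidden fair signs, and set
$$\widehat W=2^JW_J+\sum_{j=1}^J2^{j-1}Y_j .$$
Since $2W_j-W_{j-1}=\sum_{i\in T_{j-1}\cap H}s_{i,j}\xi_i$, telescoping gives
$$\widehat W-W_0=\sum_{j=1}^J2^{j-1}R_j,\qquad R_j=Y_j+\sum_{i\in T_{j-1}\cap H}s_{i,j}\xi_i .$$

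Condition on all signs of the faulty clients, and on all signs used before level $j$. If level $j$ does not overflow, $R_j$ is a sum of exactly $n_j-|T_{j-1}\cap E|$ independent fair signs, whatever the values $\xi_i$.

Now consider an ideal experiment. It draws the faulty clients' signs, and then draws independent sums of $\max\{0,n_j-|T_{j-1}\cap E|\}$ fair signs for $j\in[J]$. We can couple $(R_j)_j$ to this experiment, level by level, until the first overflow. Thus $\widehat W-W_0$ is within total variation $Je^{-\kappa}$ of a law that can be sampled from $n$, $J$ and $f$ alone.

In the ideal experiment, the squared coefficients of the signs sum to at most $\sum_j4^{j-1}n_j\le2n2^J$. By Hoeffding's inequality, the error exceeds $\Delta$ in magnitude with probability at most $2e^{-\kappa}$.

**Obtaining the count.** Run this estimator twice independently, once with $\xi_i=2z_i-1$ and once with $\xi_i=1$. The two values of $W_0$ sum to $2h$. The floor of half the sum of the two estimates is therefore $h+\zeta$, where $\zeta$ has both properties required in Appendix D.1.

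**Complexity.** Except with probability $e^{-\kappa}$, the set $T_J$ contains at most $4F/2^J+3\kappa$ faulty clients. Under encryption, the servers run List on $T_J$ with this bound and add their remaining shares to obtain $W_J$. Each $Y_j$ is a function of the hidden coins and needs no communication.

Since $2^J>\Delta^2/(8\kappa n)$, one pair $(k,y)$ costs $(b^2n/F+1)\operatorname{poly}(\kappa)$. The total is $(db^3n/F+db)\operatorname{poly}(\kappa)$. Since $F>(db^3n)^{1/2}$, this is the bound in (b). The statistical errors total $2^{-\Omega(\kappa)}$, because $J\le\log_2n\le\kappa$. $\square$
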